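\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xh}{\hat{x}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Exact Measurement Threshold of\\ Minimum Complexity Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jalali and Maleki proved that minimum complexity pursuit (MCP) recovers a signal in $[0,1]^n$ with a description of $\kappa\log n$ bits from $\kappa\log n$ Gaussian measurements. Later work removed the logarithm for Gaussian matrices, but for discrete ensembles such as random signs the bound has remained $O(\kappa\log n)$. We find the exact coefficient of $\log n$ for iid entries with any centered law $\mu$ of finite positive variance. It is $C_\mu(\kappa)=\max_j\min(j,\kappa)/H_j$, where $H_j$ is the least entropy of a linear combination of $j$ entries with nonzero coefficients. Above this threshold MCP succeeds at all but a bounded number of the quantization resolutions in a growing window. Below it every decoder fails. For random signs $H_j$ is the entropy of the binomial law, the threshold grows like $2\kappa/\log\kappa$, and no other sign matrix does better, even when $\kappa$ grows with $n$. A multiscale form of MCP attains the threshold in the presence of noise and model mismatch, with an error proportional to their size.
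\end{abstract}

\section{Introduction}\label{sec:intro}

In compressed sensing, a structured vector $x\in\Rb^n$ is estimated from $d\ll n$ linear measurements $y=Ax$ \cite{Don06,CRT06}. Jalali and Maleki \cite{JM11} proposed to quantify structure by the Kolmogorov complexity of $x$ after quantization to about $\log n$ bits per coordinate. Their decoder, minimum complexity pursuit (MCP), returns the simplest solution of the linear system. For signals of complexity at most $\kappa\log n$, the following guarantees are known.
\begin{itemize}
\item[i.] Gaussian matrices: the main theorem of \cite{JM11} uses $\lceil\kappa\log n\rceil$ measurements. With a finer resolution or a modified decoder, $O(\kappa)$ are enough \cite{JMB14,JM16}.
\item[ii.] Subgaussian matrices: $O(\kappa\log n)$ measurements suffice \cite[Theorem 6]{JMB14}.
\item[iii.] Binary matrices and binary signals: $2\kappa\log n$ measurements suffice (\cite{DKM06}, as summarized in \cite{JM11}).
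\end{itemize}

The savings in the first item come from the density of the Gaussian law, and they cannot extend to all ensembles. A $\pm1$ matrix needs $\log n$ rows merely to distinguish the standard basis vectors. How many measurements does universal recovery need for a given law of the entries, and does the simplest solution achieve that number?

We answer both questions to first order. The number is $C_\mu(\kappa)\log n$, where $C_\mu$ is given by an entropy formula, and MCP attains it. For random signs,
\[
C_\mu(2)=\tfrac43,\qquad C_\mu(10)\approx3.7,\qquad C_\mu(\kappa)\sim\frac{2\kappa}{\log\kappa}\quad(\kappa\to\infty).
\]
So one bit per matrix entry is enough to go below the measurement count of \cite{JM11}, and the bounds in items ii and iii are too large by a factor of order $\log\kappa$. The lower bound comes from sparse signals and is classical in spirit. The main work is to show that no other kind of structure is harder.

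Sections \ref{sec:def} and \ref{sec:kolm} define the threshold and the complexity measures. Section \ref{sec:contrib} states the results, Section \ref{sec:app} specializes them to some signal classes, and Section \ref{sec:related} discusses earlier work. The theorems are proved in Sections \ref{sec:p1}--\ref{sec:p4}.

\section{Definitions}\label{sec:def}

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th standard basis vector. A power of two may have a negative exponent. Throughout,
\[
m=\lceil\log n\rceil,\qquad R=2^{\lceil m^{2/3}\rceil},\qquad \Qc=\mathbb Q^n\cap[0,1]^n .
\]
The $b$-bit quantization of $t\in[0,1]$ is $[t]_b=2^{-b}\min(\lfloor2^bt\rfloor,2^b-1)$. Vectors are quantized coordinatewise.

Let $\mu$ be a law on $\Rb$ with mean $0$ and variance $1$. We write $\xi$ for a vector of iid entries with law $\mu$, whose length is clear from the context. Unless stated otherwise, the rows of $A\in\Rb^{d\times n}$ are $a_1/\sqrt d,\dots,a_d/\sqrt d$, where the $a_i$ are independent copies of $\xi$. The entropy of a real random variable $Y$ is $H(Y)=\E[-\log f(Y)]$, where $f(t)=\P(Y=t)$. It is infinite if $Y$ is not discrete.

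\begin{definition}
For $j\ge1$ and $\kappa>0$, let
\begin{equation}\label{eq:C}
H_j(\mu)=\inf_{w\in(\Rb\setminus\{0\})^j}H(\ip w\xi),\qquad
C_\mu(\kappa)=\max_{j\ge1}\frac{\min(j,\kappa)}{H_j(\mu)} .
\end{equation}
When $\mu$ is uniform on $\{-1,1\}$ we write $H_j^\pm$ and $C^\pm(\kappa)$.
\end{definition}

Adding an independent term does not decrease entropy, so $0<H_1\le H_2\le\cdots$. Hence the maximum is attained at some $j\le\lceil\kappa\rceil$, and $C_\mu$ is finite and continuous.

\begin{lemma}\label{lem:signs}
$H_j^\pm$ is the entropy of $\mathrm{Bin}(j,1/2)$. Moreover, $C^\pm(k)=k/H_k^\pm$ for integers $k\ge1$, $C^\pm(\kappa)<\kappa$ for $\kappa>1$, and $C^\pm(\kappa)\sim2\kappa/\log\kappa$ as $\kappa\to\infty$.
\end{lemma}
\begin{proof}
By symmetry we may take all $w_i>0$. Each level set of $\ip w\xi$ is then an antichain in $\{-1,1\}^j$. By a theorem of Erd\H{o}s \cite{Erd45}, the size of a union of $r$ antichains is at most the sum of the $r$ largest binomial coefficients $\binom ji$. So the binomial law majorizes the law of $\ip w\xi$ and has no larger entropy. Equality holds at $w=\mathbf1$.

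The increments $H^\pm_{j}-H^\pm_{j-1}=I(\xi_1;\xi_1+\dots+\xi_j)$, with $H_0^\pm=0$, are nonincreasing by data processing. Thus $j/H_j^\pm$ is nondecreasing, which gives the value at integers. The other claims follow from $H_1^\pm=1$, $H_2^\pm=3/2$ and $H_j^\pm=\frac12\log j+O(1)$.
\end{proof}

\section{Kolmogorov complexity}\label{sec:kolm}

We write $K$ for prefix complexity, with $n$ always supplied to the universal machine, as in \cite{JMB14}. We use subadditivity and two other standard facts \cite{LV}. First, the set $\{u:K(u\mid z)\le k\}$ has at most $2^k$ elements, and it can be enumerated given $z$ and an integer $k$. Second,
\begin{equation}\label{eq:soi}
K(u,v)=K(u)+K(v\mid u,K(u))+O(1).
\end{equation}

\begin{definition}
The complexity of $x\in[0,1]^n$ at accuracy $r>0$ is
\[
K_r(x)=\min\{K(u):u\in\Qc,\ \|u-x\|\le r\}.
\]
The class of signals of complexity $\kappa$ is $\Xc_n(\kappa)=\{x\in[0,1]^n:K_{1/R}(x)\le\kappa m\}$.
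\end{definition}

Since $\|x-[x]_m\|\le n^{-1/2}$, for large $n$ this class contains every $x$ with $K([x]_m)\le\kappa m$, which is the condition used in \cite{JM11}. That paper does not condition on $n$. Among vectors of complexity $O(m)$, dropping the condition adds a common nonnegative amount up to $O(\log m)$, and passing to plain complexity changes $K$ by $O(\log m)$. The proof of Theorem \ref{thm:main} has slack of order $m$, so it covers these conventions too.

The next lemma provides one approximation of $x$ that can be computed, with little advice, from every point near $x$. Its error term does not depend on the dimension.

\begin{lemma}\label{lem:anchor}
Let $r$ be a power of two, let $J\ge1$ be an integer, and suppose $K_r(x)\le k$. There is $q\in\Qc$ with $\|q-x\|\le8^Jr$ such that every $z\in\Qc$ with $\|z-x\|\le r$ satisfies
\[
K(q\mid z)\le k/J+O(\Delta),\qquad \Delta=\log(2+k+J+|\log r|).
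\]
\end{lemma}
\begin{proof}
One of the radii $\rho=8^ir$, $0\le i<J$, satisfies $K_\rho(x)-K_{8\rho}(x)\le k/J$. Let $q$ attain $\ell=K_\rho(x)$, and let $\Wc=\{w\in\Qc:K(w)\le\ell\}$.

Fix $z$. The closed ball of radius $2\rho$ about $z$ contains $q$. Let $f\ge0$ be the integer for which this ball contains at least $2^f$ and fewer than $2^{f+1}$ points of $\Wc$. We can specify $q$ by $\ell$, $\rho$, $f$ and its position in an enumeration of these points. Hence $K(q\mid z)\le f+O(\Delta)$.

Call a point of $\Qc$ heavy if its closed $2\rho$-ball contains at least $2^f$ points of $\Wc$. Enumerate the heavy points, and keep each one that is farther than $4\rho$ from all those kept before. The balls about the kept points are disjoint. So there are at most $2^{\ell-f}$ kept points, and each has complexity at most $\ell-f+O(\Delta)$. Since $z$ is heavy, some kept point is within $4\rho$ of $z$, and therefore within $5\rho$ of $x$. This gives
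$\ell-k/J\le K_{8\rho}(x)\le\ell-f+O(\Delta)$, that is, $f\le k/J+O(\Delta)$.
\end{proof}

\section{Our contribution}\label{sec:contrib}

Given $y=Ax$, the MCP decoder of \cite{JM11} at resolution $b$ returns
\begin{equation}\label{eq:mcp}
\xh\in\argmin\{K([x']_b):x'\in[0,1]^n,\ Ax'=y\}.
\end{equation}
Our guarantees hold for every choice of minimizer.

\begin{theorem}\label{thm:main}
Fix $\mu$, $\kappa>0$ and $c>C_\mu(\kappa)$, and let $d=\lceil cm\rceil$. There are a constant $M_1$ and a sequence $\epsilon_n\to0$ with the following property. For every $x\in\Xc_n(\kappa)$, and for all but at most $M_1$ integers $b\in[m,m+\sqrt m]$, MCP at resolution $b$ satisfies
\[
\P\Big(\|\xh-x\|>M_1\frac{2^{m-b}}{\sqrt d}\Big)\le\epsilon_n .
\]
\end{theorem}

The exceptional resolutions may depend on $x$, but a random resolution avoids them with probability at least $1-M_1/\sqrt m$. Since $C_\mu$ is continuous, we obtain the conclusion of \cite[Theorem 1]{JM11} under its hypothesis on the signal.

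\begin{corollary}
Suppose that the prefixes $x^n$ of $x\in[0,1]^\infty$ satisfy $\limsup_nK([x^n]_m)/m\le\kappa$. Let $c>C_\mu(\kappa)$ and $d=\lceil cm\rceil$, and draw $b$ uniformly from the integers in $[m,m+\sqrt m]$, independently of $A$. Then $\P(\|\xh^n-x^n\|^2>\epsilon)\to0$ for every $\epsilon>0$.
\end{corollary}

This decoder knows neither $\kappa$ nor $\mu$. The next theorem shows that knowing them would not help, and that for sign matrices a careful design would not help either.

\begin{theorem}\label{thm:conv}
(i) Fix $\mu$, $\kappa$ and $0<c<C_\mu(\kappa)$, and let $d\le cm$. There is $\epsilon>0$ such that for every sequence of possibly randomized decoders,
\[
\inf_{x\in\Xc_n(\kappa)}\P(\|\xh-x\|\le\epsilon)\to0 .
\]
(ii) Let $\kappa$ be fixed, or let $\kappa=\kappa_n\to\infty$ with $\kappa_n\le n/m$. Fix $\epsilon\in(0,1)$ and let $d\le(1-\epsilon)C^\pm(\kappa)m$. Let $A$ have entries $\pm d^{-1/2}$ with an arbitrary joint law. For every decoder there is $x\in\{0,1\}^n$ with $K([x]_m)\le\kappa m$ and $\P(\|\xh-x\|\ge1/2)\ge\epsilon-o(1)$.
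\end{theorem}

For large $\kappa$ we also have a finite-length bound. It applies at the original resolution $b=m$, with no exceptions, and $\kappa$ may depend on $n$.

\begin{theorem}\label{thm:large}
Let $\mu$ be subgaussian and $\epsilon>0$. There are $\kappa_0,\theta,c_1>0$ such that the following holds. If $n\ge3$, $\kappa\ge\kappa_0$, $K([x]_m)\le\kappa m$ and
\[
(2+\epsilon)\frac{\kappa m}{\log\kappa}\le d\le n,
\]
then MCP at resolution $m$ satisfies $\P(\|\xh-x\|>d^{-\theta})\le e^{-c_1d}$.
\end{theorem}

By Theorems \ref{thm:main}--\ref{thm:large}, the least number of nonadaptive sign measurements for universal recovery is $(1+o(1))C^\pm(\kappa)\log n$. This holds for fixed $\kappa$ and for $\kappa\to\infty$ with $\kappa\le n/m$. For example, if $\kappa=n^\gamma$ with $0<\gamma<1$, the number is $(2/\gamma+o(1))\kappa$.

Finally, suppose that $x$ is only within distance $\sigma=2^{-\ell}$ of a simple vector, and that $y=Ax+z$ with $\|z\|\le\sigma$. We refine the estimate one scale at a time. Given a parameter $T$, set $\xh_{-m}=0$ and, for $k=-m+1,\dots,\ell$, let
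\begin{equation}\label{eq:multi}
\xh_k\in\argmin_{u\in\Qc:\ \|u-\xh_{k-1}\|\le2^{T^2-k}}
\Big\{K(u)+\frac mT\log\big(2^{-k}+\|Au-y\|\big)\Big\}.
\end{equation}
The minimum exists because the penalty is bounded below and $K$ has finite sublevel sets.

\begin{theorem}\label{thm:stable}
Fix $\mu$, $\kappa>0$, $c>C_\mu(\kappa)$ and any sufficiently large constant $T$. Let $d\ge cm$, let $\sigma=2^{-\ell}$ for an integer $0\le\ell\le m^2$, and suppose $K_\sigma(x)\le\kappa m$. With probability $1-o(1)$, uniformly in $d$, $\ell$ and $x$,
\[
\|\xh_\ell-x\|\le2^{T^2}\sigma\qquad\text{for all $z$ with }\|z\|\le\sigma .
\]
\end{theorem}

In particular, if $K([x]_m)\le\kappa m$ and there is no noise, the error is $O(n^{-1/2})$, the order of the quantization error. The proof in \cite{JM11} gives $O((\log n)^{-1/2})$.

\section{Applications}\label{sec:app}

\subsection{Sparsity}
Fix $k$. To describe a $k$-sparse $x\in[0,1]^n$ to accuracy $1/R$, we need $km$ bits for the support and $o(m)$ bits for the amplitudes. So $x\in\Xc_n(\kappa)$ for every $\kappa>k$ and large $n$, and MCP succeeds with $c\log n$ random sign measurements for any $c>k/H_k^\pm$. The count derived in \cite{JM11} is $(2k+1)\log n$ Gaussian measurements. The proof of Theorem \ref{thm:conv}(ii) shows that $k/H_k^\pm$ cannot be lowered even if the decoder is told that $x$ is binary and $k$-sparse.

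\subsection{Piecewise polynomials}
Let $x\in[0,1]^n$ consist of equispaced samples of a piecewise polynomial on $[0,1]$ with $Q$ breakpoints, degree at most $N$ and bounded coefficients. Each breakpoint costs $m$ bits. Each coefficient is needed to accuracy of order $1/(R\sqrt n)$, which costs $m/2+o(m)$ bits. Hence Theorem \ref{thm:main} applies whenever $c>C_\mu\big(Q+(Q+1)(N+1)/2\big)$.

\subsection{Finite alphabets}
Fix a finite set $\mathcal A\subset\mathbb Q\cap[0,1]$. Let $x\in\mathcal A^n$ with $K(x)\le\kappa m$, and let $d\ge cm$ with $c>C_\mu(\kappa)$. Then, with probability $1-n^{-\Omega(1)}$, $x$ is the unique simplest solution of $Au=y$ in $\mathcal A^n$. To see this, apply Proposition \ref{prop:core} below with a constant $\delta$ for which $M\delta$ is less than half the smallest gap in $\mathcal A$. Rounding gives $K(x)\le K_{M\delta}(x)+O(1)$, so every solution with $K(u)\le K(x)$ meets the conditions of the proposition and equals $x$. The result for signs also covers fair $0/1$ matrices, after one all-ones row is added.

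\subsection{Arbitrary codebooks}
Our proofs remain valid when the universal machine has an oracle. Take an oracle that lists given codebooks $\mathcal C_n\subset\Qc$ with $|\mathcal C_n|\le n^\kappa$. Theorem \ref{thm:stable} then gives a statement that does not mention complexity. For any $c>C_\mu(\kappa)$, there is a decoder using $\lceil cm\rceil$ measurements that recovers each signal within distance $\sigma$ of $\mathcal C_n$ to accuracy $O(\sigma)$, with probability $1-o(1)$.

\section{Related work}\label{sec:related}

The closest results are those of Jalali and Maleki \cite{JM11} and of Jalali, Maleki and Baraniuk \cite{JMB14}, which build on Donoho, Kakavand and Mammen \cite{DKM06}. To our knowledge, \cite[Theorem 6]{JMB14} is the best earlier guarantee for MCP that covers discrete ensembles. For Gaussian or Lebesgue-generic matrices, the number of measurements is governed by notions of dimension \cite{WV10,JM16,JP17,RJEP17,ABDKR19}. Such laws have $C_\mu=0$, and for Gaussian matrices the bounds of \cite{JMB14,JM16} are finer than Theorem \ref{thm:main}. We claim no improvement over them in that case.

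Recovery of particular signal classes from binary matrices is the subject of coin weighing and quantitative group testing, surveyed in \cite{AJS19}. Erd\H{o}s and R\'enyi \cite{ER63} and Lindstr\"om \cite{Lin65} established the count $(2+o(1))n/\log n$ for all of $\{0,1\}^n$. For binary $k$-sparse vectors with fixed $k$, the constant $k/H_k^\pm$ is an instance of Malyutov's capacity formula \cite{Mal78}. Theorem \ref{thm:conv} adapts the counting arguments of this literature. Anticoncentration was used to gain a logarithmic factor for sparse real weights in \cite{CK08,BM11}. These works fix the signal class, and their proofs count competitors using its combinatorial structure. Our contribution is the matching upper bound for all signals of a given complexity.

Several of our tools have known origins. The division into spread and nearly sparse vectors follows Rudelson and Vershynin \cite{RV08}. Lemma \ref{lem:anchor} is a metric form of the principle that many descriptions yield a shorter one, used by Vereshchagin and Vit\'anyi \cite{VV10}. Case and Lutz \cite{CL15} bound the number of complexity minimizers in a ball of fixed dimension. Objectives that add a data-fit term to a complexity, as \eqref{eq:multi} does, appear in \cite{ZBD15,JP17}.

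\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

We first outline the argument. A false solution can survive only if it differs substantially from $x$ in a bounded number of coordinates. Some of these, say $j$, lie in a small set determined by $x$. The corresponding columns of $A$ are typical, so they supply $H_j$ bits per measurement. The other coordinates can be computed from the false solution. As it is no more complex than $x$, it must pay for them with the $j\log n$ bits that it saves on the first group. This leaves about $n^{\min(j,\kappa)}$ relevant competitors, each of which survives with probability about $2^{-dH_j}$.

\subsection{Three probabilistic lemmas}

\begin{lemma}\label{lem:matrix}
(i) As $d\to\infty$, $\P(\|Av\|>2\|v\|)\to0$ uniformly in $n$ and $v\in\Rb^n$.

(ii) Let $\nu=\E|\xi_1|/6$ and let $\Bc$ be the closed unit ball of $\Rb^d$. If $d=o(n)$, then with probability $1-o(1)$,
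\[
\frac{\nu n}{\sqrt d}\,\Bc\ \subseteq\ A[-1,1]^n\ \subseteq\ \frac{2n}{\sqrt d}\,\Bc .
\]
\end{lemma}
\begin{proof}
(i) Let $\|v\|=1$ and $\epsilon>0$. By truncating and recentering, write $A=A'+A''$, where the entries of $\sqrt dA'$ are bounded and centered with variance at most $1$, and those of $\sqrt dA''$ are centered with variance at most $\epsilon$. Then $\P(\|A''v\|>1/2)\le4\epsilon$. Also $\|A'v\|^2$ has mean at most $1$ and variance $O_\epsilon(1/d)$, so $\P(\|A'v\|>3/2)\to0$ uniformly.

(ii) Let $\xi^{(1)},\dots,\xi^{(n)}$ be the columns of $\sqrt dA$. The support function of $\sqrt dA[-1,1]^n$ is $S(\omega)=\sum_k|\ip\omega{\xi^{(k)}}|$. For a unit vector $\omega$, symmetrization and the Khintchine and Jensen inequalities give
\[
1\ge\E|\ip\omega\xi|\ge\frac1{2\sqrt2}\E\Big(\sum_i\omega_i^2\xi_i^2\Big)^{1/2}\ge\frac{\E|\xi_1|}{2\sqrt2}\ge2\nu .
\]
By symmetrization and contraction \cite{LT91}, with independent random signs $\varepsilon_k$,
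\[
\E\sup_{\|\omega\|=1}|S(\omega)-\E S(\omega)|\le4\E\Big\|\sum_k\varepsilon_k\xi^{(k)}\Big\|\le4\sqrt{nd}=o(n).
\]
So with probability $1-o(1)$ we have $\nu n\le S(\omega)\le2n$ for all unit $\omega$.
\end{proof}

For $t>0$, let $D(v,t)=\sum_i\min(1,v_i^2/t^2)$. This is nonincreasing in $t$, and it is at least the number of coordinates with $|v_i|\ge t$.

\begin{lemma}\label{lem:small}
There is $B=B(\mu)$ such that $\P(|\ip v\xi|\le t)\le B/\sqrt{D(v,t)}$ for all $v\neq0$ and $t>0$.
\end{lemma}
\begin{proof}
Let $\Lc(X,\lambda)=\sup_u\P(u\le X\le u+\lambda)$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pet95} states that, for independent $X_i$ and $0<\lambda_i\le\lambda$,
\[
\Lc\Big(\sum_iX_i,\lambda\Big)\le B_0\lambda\Big(\sum_i\lambda_i^2\big(1-\Lc(X_i,\lambda_i)\big)\Big)^{-1/2},
\]
where $B_0$ is an absolute constant. Since $\mu$ is not a point mass, $\Lc(\xi_1,\lambda_0)<1$ for some $\lambda_0\in(0,1]$. Take $\lambda=2t$ and, for $v_i\ne0$, take $X_i=v_i\xi_i$ and $\lambda_i=\lambda_0\min(|v_i|,t)$. Then $\Lc(X_i,\lambda_i)\le\Lc(\xi_1,\lambda_0)$, and the claim follows.
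\end{proof}

\begin{lemma}\label{lem:typical}
Let $j\ge1$ and $0<h<H_j(\mu)$. There are $G,\eta,\alpha>0$ with the following property. Let $w\in\Rb^j$ satisfy $\min_i|w_i|\ge G$, and let $Y\in\Rb^d$ consist of independent copies of $\ip w\xi$. Then there is a Borel set $\Tc\subseteq\Rb^d$ with $\P(Y\notin\Tc)\le2^{-\alpha d}$ such that, for every $\zeta\in\Rb^d$,
\[
\P\big(Y\in\Tc,\text{ and }|Y_i-\zeta_i|\le1\text{ for all but at most $\eta d$ indices }i\big)\le2^{-hd}.
\]
\end{lemma}
\begin{proof}
Choose $\tau>0$ with $h+2\tau<H_j(\mu)$, and define
\[
\phi_{w,G}(t)=\min\big\{G,\ -\log\P(|\ip w\xi-t|\le2)\big\}.
\]
We claim that, for some integer $G$, $\E\phi_{w,G}(\ip w\xi)\ge h+2\tau$ whenever $\min_i|w_i|\ge G$.

Otherwise there is a counterexample $w^{(k)}$ for each $G=k$. To each subsequence associate the linear space $V$ of those $z\in\Rb^j$ for which $\ip{w^{(k)}}z$ is bounded along it. Pass to a subsequence that maximizes $\dim V$. Then $|\ip{w^{(k)}}z|\to\infty$ for every $z\notin V$, since otherwise a further subsequence would enlarge $V$. No $e_i$ lies in $V$. Thus $V^\perp$ is contained in no coordinate hyperplane, and it contains a vector $w^*$ with all entries nonzero. For each $z\in\Rb^j$, the reverse Fatou lemma gives
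\[
\limsup_k\P(|\ip{w^{(k)}}{\xi-z}|\le2)\le\P(\xi-z\in V)\le\P(\ip{w^*}\xi=\ip{w^*}z).
\]
Take negative logarithms and integrate over $z\sim\mu^{\otimes j}$. By Fatou's lemma,
\[
\liminf_k\E\phi_{w^{(k)},k}(\ip{w^{(k)}}\xi)\ge H(\ip{w^*}\xi)\ge H_j(\mu),
\]
a contradiction. This proves the claim.

Write $\phi=\phi_{w,G}$ and let $\Tc=\{t\in\Rb^d:\sum_i\phi(t_i)\ge(h+\tau)d\}$. Hoeffding's inequality gives $\P(Y\notin\Tc)\le e^{-2\tau^2d/G^2}$. Fix a set $I$ of at least $(1-\eta)d$ indices. Suppose some $t\in\Tc$ has $|t_i-\zeta_i|\le1$ for all $i\in I$. Then $\P(|Y_i-\zeta_i|\le1)\le2^{-\phi(t_i)}$ for $i\in I$, and hence
\[
\P(Y\in\Tc,\ |Y_i-\zeta_i|\le1\ \forall i\in I)\le2^{-\sum_{i\in I}\phi(t_i)}\le2^{-(h+\tau-\eta G)d}.
\]
If there is no such $t$, the probability is zero. For $\eta<1/2$ there are at most $2^{h_2(\eta)d}$ sets $I$, where $h_2$ is the binary entropy function. It remains to choose $\eta$ with $\eta G+h_2(\eta)\le\tau$.
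\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{prop:core}
Fix $\mu$, $\kappa>0$ and $c>C_\mu(\kappa)$. There are $\beta\in(0,1)$, $M\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge cm$ and $x\in[0,1]^n$. Let $\delta$ be a power of two with $|\log\delta|\le m^2$ and $K_\delta(x)\le\kappa m$. Then, with probability at least $1-2^{-\beta m}$, every $u\in\Qc$ such that
\[
\text{(a) }\|A(u-x)\|\le\delta,\qquad
\text{(b) }K(u)\le K_{M\delta}(x)+\beta m,\qquad
\text{(c) }\|u-x\|_\infty\le R\delta
\]
satisfies $\|u-x\|\le M\delta$.
\end{proposition}

\begin{proof}
We first choose the constants. Take $c'\in(C_\mu(\kappa),c)$, and put $h^{(j)}=\min(j,\kappa)/c'$ and $\gamma=(c/c'-1)\min(1,\kappa)$. For $j\ge1$ we have $h^{(j)}<H_j(\mu)$ and
\begin{equation}\label{eq:slack}
h^{(j)}d\ge(\min(j,\kappa)+\gamma)m .
\end{equation}
Choose an integer $s$ with $2(B/\sqrt s)^{1/2}\le2^{-(\kappa+2)/c}$. Choose an integer $G$ and numbers $\eta,\alpha>0$ for which Lemma \ref{lem:typical} holds for all pairs $(j,h^{(j)})$ with $j\le s$. Choose an integer $L$ with $L^{-2}\le\eta/2$ and $2(s/L^2)^{\eta/2}\le2^{-(\kappa+2)/c}$. Let $\Gamma=2LG$, and let $M_0\ge2\sqrt s\,\Gamma^s$ be a power of two. Finally, set
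\[
\beta=\tfrac14\min(1,\gamma,\alpha c),\qquad M=8^{\lceil\kappa/\beta\rceil}M_0 .
\]

Let $\Uc$ be the set of $u\in\Qc$ that satisfy (b), (c) and $\|u-x\|>M\delta$. It does not depend on $A$, and $|\Uc|\le2^{(\kappa+1)m}$. We must show that, with high probability, no $u\in\Uc$ satisfies (a). Write $v=u-x$. All $o(\cdot)$ terms below are uniform in $x$, $\delta$, $d$ and $u$.

\emph{Step 1: spread differences.} Condition (a) says that $\sum_i\ip{a_i}v^2\le d\delta^2$. So at least $d/2$ rows have $|\ip{a_i}v|\le2\delta$. If $D(v,2\delta)>s$, Lemma \ref{lem:small} bounds the probability of this by $2^d(B/\sqrt s)^{d/2}\le2^{-(\kappa+2)m}$. At a cost of $2^{-m}$ in probability, we may therefore restrict attention to
\[
\Uc'=\{u\in\Uc:D(u-x,2\delta)\le s\}.
\]

\emph{Step 2: reduction to a sparse vector.} Let $u\in\Uc'$. At most $s$ of the numbers $|v_i|$ exceed $2\delta$. Hence, for some $t\in\{2\delta\Gamma^l:0\le l\le s\}$, none of them lies in $(t,\Gamma t]$. Take the least such $t$. If $|v_i|>t$, let $g_i$ be $v_i$ rounded toward zero to a multiple of $\delta$. Otherwise let $g_i=0$.

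The vector $g$ has at most $s$ nonzero entries, and their magnitudes lie in $[\Gamma t,R\delta]$. Each coordinate of $u-g$ lies between those of $u$ and $x$, so $u-g\in\Qc$. Since $|v_i-g_i|\le\min(|v_i|,t)$,
\begin{equation}\label{eq:rest}
\|(u-g)-x\|=\|v-g\|\le t\sqrt{D(v,t)}\le t\sqrt s\le M_0\delta .
\end{equation}
In particular $g\ne0$.

By Chebyshev's inequality, $\P(|\ip{a_i}{v-g}|>Lt)\le s/L^2$. The probability that this happens in more than $\eta d/2$ rows is at most $2^d(s/L^2)^{\eta d/2}\le2^{-(\kappa+2)m}$. At a further cost of $2^{-m}$ we exclude this event for all $u\in\Uc'$. Under (a), at most $d/L^2\le\eta d/2$ rows have $|\ip{a_i}v|>Lt$. So (a) now implies the event
\[
\Ec(g,t)=\big\{|\ip{a_i}g|\le2Lt\text{ for all but at most $\eta d$ rows}\big\}.
\]

\emph{Step 3: counting the sparse vectors.} For $u\in\Uc'$ and large $n$, condition (c) gives $\|v\|=R\delta\sqrt{D(v,R\delta)}\le R\delta\sqrt s\le R^2\delta$. Apply Lemma \ref{lem:anchor} with $k=\kappa m$, $r=R^2\delta$ and $J=\lceil\sqrt m\rceil$. We obtain one point $p\in\Qc$ such that
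\[
\|p-x\|\le2^{o(m)}\delta,\qquad K(p\mid u)=o(m)\quad\text{for all }u\in\Uc'.
\]
The set $F=\{i:|x_i-p_i|>\delta\}$ has at most $2^{o(m)}$ elements and does not depend on $u$. Write $g=g'+g''$, with $g'$ supported in $F$ and $g''$ supported outside $F$. Let $j\in\{0,\dots,s\}$ be the number of nonzero entries of $g'$. Each entry of $g$ takes one of $2R+1=2^{o(m)}$ values. Therefore
\begin{equation}\label{eq:gprime}
\text{at most $2^{o(m)}$ pairs $(g',t)$ occur, and}\quad K(g')\le jm+o(m).
\end{equation}

If $g''_i\ne0$, then $|u_i-p_i|\ge|v_i|-\delta>\delta$. The set $\{i:|u_i-p_i|>\delta\}$ can be computed from $(u,p,\delta)$. It has at most $2^{o(m)}$ elements, because $\|u-p\|\le2^{o(m)}\delta$. Describing the support of $g''$ within this set gives
\begin{equation}\label{eq:gsecond}
K(g''\mid u)=o(m).
\end{equation}

Apply Lemma \ref{lem:anchor} again, now with $r=M_0\delta$ and $J=\lceil\kappa/\beta\rceil$. We obtain one point $q\in\Qc$ with $\|q-x\|\le M\delta$. By \eqref{eq:rest}, $K(q\mid u-g)\le\beta m+o(m)$ for all $u\in\Uc'$. By (b), $K(u)\le K(q)+\beta m$. Together with \eqref{eq:gprime} and \eqref{eq:gsecond}, these bounds give
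\begin{align*}
K(q,g'')&\le K(u)+K(g''\mid u)+K(g')+K(q\mid u-g)+O(1)\\
&\le K(q)+(j+2\beta)m+o(m).
\end{align*}
By \eqref{eq:soi}, $K(g''\mid q,K(q))\le(j+2\beta)m+o(m)$. Also, \eqref{eq:gsecond} and (b) give $K(g'')\le(\kappa+\beta)m+o(m)$. Since $q$ is fixed, the number of triples $(g',g'',t)$ that occur with a given $j$ is at most
\begin{equation}\label{eq:count}
2^{(\min(j,\kappa)+2\beta+o(1))m}.
\end{equation}

\emph{Step 4: the union bound.} Suppose first that $j\ge1$. For each pair $(g',t)$, apply Lemma \ref{lem:typical} to $Y_i=\ip{a_i}{g'}/(2Lt)$. The nonzero coefficients have magnitude at least $\Gamma/(2L)=G$, as required. By \eqref{eq:gprime}, the probability that $Y\notin\Tc$ for some pair is at most $2^{o(m)-\alpha d}$.

For each triple, the vector with entries $\zeta_i=-\ip{a_i}{g''}/(2Lt)$ is independent of $Y$, because $g'$ and $g''$ have disjoint supports. Conditioning on it gives $\P(\Ec(g,t),\,Y\in\Tc)\le2^{-h^{(j)}d}$. By \eqref{eq:slack} and \eqref{eq:count}, these probabilities sum to at most $2^{(2\beta-\gamma+o(1))m}$.

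If $j=0$, apply Lemma \ref{lem:typical} to the nonzero vector $g/(2Lt)$, with $\zeta=0$. This gives $\P(\Ec(g,t))\le2^{-\alpha d}+2^{-\gamma m}$. By \eqref{eq:count}, there are at most $2^{(2\beta+o(1))m}$ such events.

Since $4\beta\le\min(1,\gamma,\alpha c)$, the total failure probability in Steps 1, 2 and 4 is at most $2^{-(2\beta-o(1))m}$. This is at most $2^{-\beta m}$ for large $n$.
\end{proof}

\subsection{Completion of the proof}

Take $\beta$ and $M$ from Proposition \ref{prop:core}. For $b\in[m,m+\sqrt m]$, let $\delta_b$ be the least power of two that is at least $2n2^{-b}/\sqrt d$. Then $\delta_{b+1}=\delta_b/2$ and $\delta_b\ge2^{-\sqrt m}/\sqrt d$. So for large $n$,
\begin{equation}\label{eq:scales}
n^{-1/2}\le1/R\le\nu\delta_b/64 .
\end{equation}
Call $b$ exceptional if $K_{\nu\delta_b/64}(x)>K_{M\delta_b}(x)+\beta m/2$. On $r\ge1/R$, the function $K_r(x)$ is nonincreasing with values in $[0,\kappa m]$. Each $r$ belongs to at most $1+\log(64M/\nu)$ of the intervals $[\nu\delta_b/64,M\delta_b]$. Hence at most $(2\kappa/\beta)(1+\log(64M/\nu))$ resolutions are exceptional.

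Fix any other $b$ and write $\delta=\delta_b$. Let $w$ attain $K_{\nu\delta/64}(x)$, and let $w^\circ=[w]_b+2^{-b-1}\mathbf1$ be the center of its quantization cell. By \eqref{eq:scales}, $\|x-w^\circ\|\le\nu\delta/32$. With probability $1-o(1)$, uniformly in $x$ and $b$, the conclusions of Proposition \ref{prop:core} and Lemma \ref{lem:matrix}(ii) hold and, by Lemma \ref{lem:matrix}(i),
\[
\|A(x-w^\circ)\|\le\frac{\nu\delta}{16}\le2^{-b-2}\frac{\nu n}{\sqrt d}.
\]
On this event there is a vector $f$ with $\|f\|_\infty\le2^{-b-2}$ and $Af=A(x-w^\circ)$. The point $w^\circ+f$ is feasible in \eqref{eq:mcp}, and its quantization is $[w]_b$. Therefore $u=[\xh]_b$ satisfies
\[
K(u)\le K([w]_b)\le K(w)+O(\log m)\le K_{M\delta}(x)+\beta m,
\]
which is (b). Since $A\xh=Ax$, we have $\|A(u-x)\|=\|A(u-\xh)\|\le2^{-b}\cdot2n/\sqrt d\le\delta$, which is (a). Condition (c) holds because $R\delta\ge1$. We conclude that
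\[
\|\xh-x\|\le M\delta+n^{-1/2}\le(M+1)\delta\le4(M+1)\frac{2^{m-b}}{\sqrt d}.
\]
This proves Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{sec:p2}

(i) A decoder can ignore rows, so assume $d=\lfloor cm\rfloor$. By \eqref{eq:C}, there are $j$, a vector $w\in\Rb^j$ with nonzero entries, and a number $\theta$ such that
\[
cH<\theta<\min(j,\kappa),\qquad\text{where } H=H(\ip w\xi).
\]
Rescale $w$ so that $\|w\|_\infty\le1/2$. Let $\ell=\lfloor\theta m/j\rfloor$, so that $j2^\ell\le n$ for large $n$. Divide the first $j2^\ell$ coordinates into $j$ blocks of size $2^\ell$. Draw $I_l$ uniformly from block $l$, independently, and set
\[
X=\tfrac12\mathbf1+\sum_{l=1}^jw_le_{I_l}.
\]
Every value of $X$ satisfies $K_{1/R}(X)\le\theta m+o(m)$, and so lies in $\Xc_n(\kappa)$ for large $n$. With $\epsilon=\min_l|w_l|/2$, the closed $\epsilon$-balls about the $2^{j\ell}$ values are disjoint.

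For each value of $X$, the entries of $\sqrt dA(X-\frac12\mathbf1)$ are independent copies of $\ip w\xi$. By the asymptotic equipartition property, with probability $1-o(1)$ this vector lies in a fixed set of size $2^{(H+o(1))d}$. Given $A$ and the randomness of the decoder, each element of this set determines $y$, and so leads to success for at most one value of $X$. The average success probability is therefore at most $o(1)+2^{(H+o(1))d-j\ell}$, which tends to $0$.

(ii) The entropy of a sum of $j$ independent Bernoulli variables is a concave function of their parameters \cite[Theorem 1.2]{HJ17}. It is unchanged when all the variables are complemented. Hence it is at most $H_j^\pm$, a bound that goes back to \cite{Mat78,SO81}. We construct a random binary signal $X$ in three cases.

If $\kappa$ is fixed, let $j$ attain the maximum in \eqref{eq:C}. If $\kappa\to\infty$ and $\kappa\le n^{1/3}$, let $j=\lceil2\kappa\rceil$. In these two cases put $k=\min(j,\kappa)m$ and $\ell=\lfloor(k-\sqrt k)/j\rfloor$. Then $j2^\ell\le n$ for large $n$, and we let $X=\sum_le_{I_l}$, with blocks as in (i). If $n^{1/3}<\kappa\le n/m$, put $k=\kappa m$ and $j=\lfloor k-\sqrt k\rfloor$, and let $X$ consist of $j$ fair bits followed by zeros.

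In every case $X$ is uniform on its range, $H(X)=(1-o(1))k$, and
\[
K([X]_m)\le k-\sqrt k+O(\log k)\le\kappa m
\]
for large $n$. Moreover $k/H_j^\pm=(1+o(1))C^\pm(\kappa)m$. In the last two cases this follows from $\log j\sim\log\kappa$ and Lemma \ref{lem:signs}.

For a fixed sign matrix, each measurement is an affine function of a sum of $j$ independent Bernoulli variables. Thus $I(X;AX\mid A)\le dH_j^\pm$. An estimate at distance less than $1/2$ identifies $X$, so Fano's inequality gives
\[
\P(\|\xh-X\|\ge1/2)\ge1-\frac{dH_j^\pm+1}{H(X)}\ge\epsilon-o(1).
\]
Some value of $X$ has at least this error probability. \qed

\section{Proof of Theorem \ref{thm:large}}\label{sec:p3}

We use two standard bounds for subgaussian matrices \cite[Theorems 3.1.1 and 4.4.5]{Ver18}. There are $c_0,C_0>0$, depending only on $\mu$, such that for $d\le n$, every fixed $v$ and every $\tau>0$,
\begin{align}
\P\big(\big|\|Av\|-\|v\|\big|>\tau\|v\|\big)&\le2e^{-c_0d\tau^2},\label{eq:conc}\\
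\P\big(\sigma_{\max}(A)>C_0\sqrt{n/d}\big)&\le2e^{-n}.\label{eq:op}
\end{align}
Define $\theta\in(0,1/8)$ by $(2+\epsilon)(1/2-4\theta)=1$, and put $t=\kappa^\theta/\sqrt d$ and $s=\kappa^{1-6\theta}$. We take $\kappa_0$ large in terms of $\mu$ and $\epsilon$. The function $\kappa/\log\kappa$ is increasing for $\kappa\ge3$, so the assumption on $d$ forces $\kappa\le n$. Hence $\log\kappa\le m$ and $d\ge\kappa$.

The vector $u=[\xh]_m$ belongs to $\Uc=\{u\in\Qc:K(u)\le\kappa m\}$, and $|\Uc|\le2^{\kappa m}\le\kappa^{(1/2-4\theta)d}$. Write $v=u-x$. Since $Av=A(u-\xh)$ and $\|u-\xh\|\le n^{-1/2}$, outside the event in \eqref{eq:op} we have
\begin{equation}\label{eq:res}
\|Av\|\le C_0/\sqrt d .
\end{equation}
This implies that at most $C_0^2\kappa^{-2\theta}d$ rows have $|\ip{a_i}v|>t$. For a fixed $u\in\Uc$ with $D(v,t)>s$, Lemma \ref{lem:small} therefore bounds the probability of \eqref{eq:res} by
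\[
2^d\big(B\kappa^{-1/2+3\theta}\big)^{(1-C_0^2\kappa^{-2\theta})d}\le\kappa^{-(1/2-7\theta/2)d}.
\]
So, except with probability $\kappa^{-\theta d/2}$, no such $u$ satisfies \eqref{eq:res}.

For each remaining $u\in\Uc$, obtain $g$ by rounding every entry of $v$ toward zero to a multiple of $t$. Then $g$ has at most $s$ nonzero entries, and
\[
\|v-g\|\le t\sqrt s=\kappa^{1/2-2\theta}/\sqrt d .
\]
The number of possible $g$ is at most $(1+2n/t)^s\le2^{3sm}$, and $sm\le\kappa^{-6\theta}d\log\kappa$. Apply \eqref{eq:conc} to each $g$ with $\tau=1/2$, and to each $v-g$ with $\tau=\log\kappa$. Except with probability
\[
2^{3sm+1}e^{-c_0d/4}+2\kappa^{d/2}e^{-c_0d\log^2\kappa},
\]
all these vectors satisfy $\|g\|\le2\|Ag\|$ and $\|A(v-g)\|\le(1+\log\kappa)\|v-g\|$. For large $\kappa_0$, the excluded probabilities sum to at most $e^{-c_1d}$ for some $c_1>0$. Outside the excluded events,
\begin{align*}
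\|\xh-x\|&\le n^{-1/2}+2\|Av\|+2\|A(v-g)\|+\|v-g\|\\
&\le\frac{1+2C_0+(3+2\log\kappa)\kappa^{1/2-2\theta}}{\sqrt d}
\le\frac{\kappa^{1/2-\theta}}{\sqrt d}\le d^{-\theta},
\end{align*}
where the last step uses $\kappa\le d$. \qed

\section{Proof of Theorem \ref{thm:stable}}\label{sec:p4}

Take $\beta$ and $M$ from Proposition \ref{prop:core}, and write $\Lambda=2^{T^2}$. Let $T$ be so large that
\begin{equation}\label{eq:T}
T\ge2\log(8M)/\beta,\qquad 8M2^{(\kappa+1)T}\le\Lambda/4 .
\end{equation}
For $1\le i\le\lceil2\kappa/\beta\rceil$, let $w^{(i)}$ be a point closest to $x$ among those $w\in\Qc$ with $K(w)\le i\beta m/2$. For large $n$ these sets contain $0$. For every $r\ge\sigma$, one of the points $w=w^{(i)}$ satisfies
\begin{equation}\label{eq:w}
\|w-x\|\le r,\qquad K(w)\le K_r(x)+\beta m/2 .
\end{equation}
The number of these points is bounded. By Lemma \ref{lem:matrix}(i), with probability $1-o(1)$ all of them satisfy $\|A(w-x)\|\le2\|w-x\|$. With probability $1-O(m^22^{-\beta m})$, the conclusion of Proposition \ref{prop:core} holds for every power of two $\delta\in[\sigma,\Lambda2^m]$. Assume both events. Neither involves the noise $z$.

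We prove by induction that $\|\xh_k-x\|\le\Lambda2^{-k}/4$. This holds for $k=-m$, since $\|x\|\le\sqrt n$. Suppose it holds for $k-1$, and put $\tau=2^{-k}\ge\sigma$. The feasible set in \eqref{eq:multi} then contains every point of $\Qc$ within $\Lambda\tau/2$ of $x$, and all its points are within $2\Lambda\tau$ of $x$.

Let $\delta$ be the least power of two that is at least $\tau+\|A\xh_k-y\|$. Then $\delta\ge\tau$ and $\|A(\xh_k-x)\|\le\delta$, which is (a). For $\tau\le r\le\Lambda\tau/2$, the point $w$ in \eqref{eq:w} is feasible, and $\tau+\|Aw-y\|\le\tau+2r+\sigma\le4r$. Comparing objective values gives
\begin{equation}\label{eq:compare}
K(\xh_k)\le K_r(x)+\frac{\beta m}2+\frac mT\log\frac{8r}\delta .
\end{equation}
Take $r=\tau$. Since $K(\xh_k)\ge0$, we get $\delta\le8\cdot2^{(\kappa+1)T}\tau$, and so $M\delta\le\Lambda\tau/4$ by \eqref{eq:T}. We may therefore take $r=M\delta$ in \eqref{eq:compare}, which gives (b) by \eqref{eq:T}. Finally, $\|\xh_k-x\|_\infty\le2\Lambda\delta\le R\delta$ for large $n$, which is (c). Proposition \ref{prop:core} yields $\|\xh_k-x\|\le M\delta\le\Lambda\tau/4$. This completes the induction, and the case $k=\ell$ is the theorem. \qed

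\section{Conclusion}

For iid measurements with law $\mu$, universal recovery of signals of complexity $\kappa\log n$ has a sharp threshold at $C_\mu(\kappa)\log n$ measurements. Sparse perturbations of a fixed vector are the hardest signals, and the simplest solution attains the threshold without knowledge of the signal model. Stability to noise and model mismatch costs nothing further to first order.

We have not determined whether the exceptional resolutions in Theorem \ref{thm:main} can actually occur, nor the sharp constant for general $\mu$ when $\kappa$ grows with $n$. Like the original MCP, the decoders considered here are not computable.

\end{document}
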